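# A Regularized Newton Method and a Lower Complexity Bound for Quasi-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of the gradient and the Hessian are needed to minimize a quasi-convex function with a Lipschitz continuous Hessian, independently of the dimension. We propose a regularized Newton method without line search and prove the following. (a) The method finds a stationary point, or a point with $f(x)-f^*\le\epsilon$, in $\tilde O(\epsilon^{-6/(10-\sqrt7)})=O(\epsilon^{-0.816})$ evaluations. This improves the bound $O(\epsilon^{-1})$ of the normalized gradient method. (b) A point with $\|\nabla f(x)\|\le\epsilon$ can be found in $O(\epsilon^{-0.674})$ evaluations. (c) Every deterministic method needs $\epsilon^{-8/(13-\sqrt7)+o(1)}=\Omega(\epsilon^{-0.772})$ evaluations for the task in (a). Thus quasi-convex problems are polynomially harder than convex ones, whose exponent is $2/7$. The number $\sqrt7$ enters both bounds through the same inequality between the width and the depth of a level set.

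**Keywords** Regularized Newton methods, Quasi-convex functions, Global complexity bound, Lower complexity bound

**Mathematics Subject Classification** 90C26, 90C60, 65K05, 49M15

## 1 Introduction

This paper deals with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\tag{1.1}$$

under the following assumption.

**Assumption 1.**

(a) *$f$ is quasi-convex, i.e., all its level sets $\{x\mid f(x)\le c\}$ are convex.*

(b) *$\nabla^2f$ is Lipschitz continuous with modulus $L$.*

(c) *$f$ attains its minimum $f^*$ at a point $x^*$ with $\|x_0-x^*\|\le D$, where $x_0$ is the initial point.*

A quasi-convex function may be constant on a large set of non-optimal points, where derivatives give no information. Hence we call $x$ an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon$ or $\nabla f(x)=0$. For a pseudo-convex function the second case implies the first. We measure a method by two numbers.

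- The number $J_f$ of points at which it evaluates $f$, $\nabla f$ and $\nabla^2f$ until it meets an $\epsilon$-solution;
- The corresponding number $J_g$ for the condition $\|\nabla f(x)\|\le\epsilon$.

We consider only bounds that do not depend on $n$.

When $f$ is convex, Ueda and Yamashita [17] proved $J_f=O(\epsilon^{-2/3})$ for a regularized Newton method without line search. This was improved to $O(\epsilon^{-1/2})$ in [7, 11], and Doikov [6] obtained $O(\epsilon^{-1/3})$ with an accelerated variant. The optimal exponent is $2/7$ [2, 12]. For general nonconvex functions, cubic regularization [15] gives $J_g=O(\epsilon^{-3/2})$, which is optimal [3].

When $f$ is quasi-convex, the basic method is the normalized gradient method of Nesterov [14]; see also [9]. It gives $J_f=O(\epsilon^{-1})$ if $\nabla f$ is Lipschitz continuous [8]. Ueda and Yamashita [17, Remark 5.1 and Theorem 5.3] observed that quasi-convexity also helps Newton-type methods. For analytic quasi-convex functions they bounded the negative curvature by a power of the gradient norm, and obtained a bound on $J_g$ which is at best $O(\epsilon^{-5/3})$. Since $\nabla f(x)^T(x-x^*)\ge0$, second-order methods for variational inequalities under the Minty condition give $J_g=O(\epsilon^{-1})$ [10].

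These results leave two questions. Can the Hessian improve $J_f=O(\epsilon^{-1})$ under quasi-convexity alone? Does any of the convex bounds, even the bound $O(\epsilon^{-2/3})$ of [17], remain valid? To our knowledge neither question has been answered. We show that the first answer is yes and the second is no. Let

$$\gamma:=\frac{\sqrt7-1}{3}=\frac{2}{1+\sqrt7}=0.5485\ldots$$

The proposed method satisfies

$$J_f=\tilde O\Big((LD^3/\epsilon)^{\frac{2}{3-\gamma}}\Big),\qquad \frac2{3-\gamma}=\frac{6}{10-\sqrt7}=0.8158\ldots,$$

while the worst case of every deterministic method satisfies

$$J_f\ge(LD^3/\epsilon)^{\frac{8}{12-3\gamma}-o(1)},\qquad \frac8{12-3\gamma}=\frac{8}{13-\sqrt7}=0.7726\ldots$$

We also obtain $J_g=\tilde O((LD^2/\epsilon)^{3/(5-\gamma)})$, with exponent below $0.674$. Neither analyticity nor a bound on $\|\nabla^2f\|$ is assumed. We do not close the gap between the two exponents for $J_f$.

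Section 2 describes the algorithm. Section 3 proves that a thin level set cannot be very deep, and Section 4 derives the global complexity bounds from this fact. Section 5 gives the lower bound, and Section 6 contains concluding remarks.

We use Euclidean and operator norms, and write $g(x):=\nabla f(x)$, $H(x):=\nabla^2f(x)$, $\hat g(x):=g(x)/\|g(x)\|$ and $\Lambda(x):=\max(0,-\lambda_{\min}(H(x)))$. For $t\in\mathbb R$, $t_\pm:=\max(\pm t,0)$. The letter $C$ denotes positive constants that may change from line to line, and $\tilde O$ hides logarithmic factors. Auxiliary symbols of Sections 3 and 5 are local to those sections.

## 2 Proposed algorithm

In Sections 2–4 we suppose that Assumption 1 holds. The method has one parameter $R\ge3$. We set $r:=D/R$, and replace $f$ by $f(r\,\cdot)/(Lr^3)$ and $x_0$ by $x_0/r$. After this scaling,

$$L=1,\qquad\|x_0-x^*\|\le R.\tag{2.1}$$

All statements before Theorem 4.1 refer to the scaled problem, and all constants in Sections 2–4 are absolute.

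We begin with two consequences of quasi-convexity. The second is a quantitative form of the classical second-order condition [4].

**Lemma 2.1.** (a) *If $f(z)\le f(y)$, then $g(y)^T(z-y)\le0$.*

(b) *If $\|v\|=1$ and $v^TH(x)v=-\lambda<0$, then $\lambda^2\le2|g(x)^Tv|$. In particular, $\Lambda(x)\le\sqrt{2\|g(x)\|}$.*

**Proof.** Statement (a) holds because $f\le f(y)$ on $[y,z]$. If (b) fails, then $\phi(t):=f(x+tv)$ satisfies $\phi'(-\lambda)>0>\phi'(\lambda)$. Its maximum on $[-\lambda,\lambda]$ then exceeds both end values, a contradiction. □

The regularized Newton step $d=d(x,\mu):=-(H(x)+\mu I)^{-1}g(x)$ satisfies

$$\|g(x+d)+\mu d\|\le\tfrac12\|d\|^2.\tag{2.2}$$

Each iteration looks for a vector $p_k$ with $\|p_k\|\le1$ and $p_k^T(x_k-x^*)\ge1$. If a regularized Newton step is long, the gradient at its end point gives such a vector. This is the idea of Solodov and Svaiter [16]; the shift by a multiple of $\Lambda$ is taken from [17]. If the step is short, we average two normalized gradients that lie close to directions of small curvature. They are produced by the following procedure.

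**Procedure $\mathrm P(z,\mu)$.** Compute $d=d(z,\mu)$. If $\|g(z+d)\|\ge\frac12\|g(z)\|$, return $y:=z+d$ and $v:=-d/\|d\|$. Otherwise, set $z:=z+d$ and repeat.

**The Two-Cut Regularized Newton Method**

**Step 0 :** Set $k:=0$. Terminate whenever a point with zero gradient is evaluated.

**Step 1 :** Compute
$$\bar\mu=2\Lambda(x_k)+4,\qquad\mu=\max(\bar\mu,\|d(x_k,\bar\mu)\|),\qquad z_k=x_k+d(x_k,\mu).$$
If $\|z_k-x_k\|\ge2$, set $p_k:=\hat g(z_k)$ and go to Step 3.

**Step 2 :** Compute $(y_1,v_1)=\mathrm P(z_k,150)$ and $(y_2,v_2)=\mathrm P(y_1-20v_1,\,50000)$. Set $p_k:=\frac12(\hat g(y_1)+\hat g(y_2))$.

**Step 3 :** Set $x_{k+1}:=x_k-p_k$ and $k:=k+1$. Go to Step 1.

The method solves at most two linear systems per evaluation. Its constants are chosen only to keep the proofs short.

**Lemma 2.2.** *If $\|z_k-x_k\|\ge2$, then $p_k^T(x_k-x^*)\ge1$. Otherwise, $\|g(z_k)\|\le36$.*

**Proof.** Write $d=z_k-x_k$ and $\Lambda=\Lambda(x_k)$. We have $\|d\|\le\|d(x_k,\bar\mu)\|\le\mu$. By (2.2), the angle between $g(z_k)$ and $-d$ is at most $\pi/6$. The first statement now follows from Lemma 2.1 (a).

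If $\mu>\bar\mu$, diagonalizing $H(x_k)$ gives
$$\|d\|\ge\frac{\bar\mu-\Lambda}{\mu-\Lambda}\|d(x_k,\bar\mu)\|\ge\bar\mu-\Lambda\ge4.$$
Hence $\|d\|<2$ implies $\mu=\bar\mu$. In that case, Lemma 2.1 (b), applied to an eigenvector of the minimum eigenvalue, gives $\Lambda^2\le4(\Lambda+4)$. Thus $\Lambda<6.5$ and $\mu<17$, and (2.2) yields $\|g(z_k)\|\le36$. □

**Lemma 2.3.** *Suppose that $\mu\ge100$ and $0<\|g(z)\|\le\mu/4$. Then all linear systems in $\mathrm P(z,\mu)$ are positive definite, and all its points lie within distance $1$ of $z$. Its output satisfies*
$$0<\|g(y)\|\le\mu,\qquad\|\hat g(y)-v\|\le0.01,\qquad\|H(y)v\|\le4\mu.$$

**Proof.** At each point $z'$ where a step is computed, $\Lambda(z')\le\sqrt{\mu/2}\le\mu/2$. Hence $\|d\|\le2\|g(z')\|/\mu$, and the $j$-th step has length at most $2^{-j}$. By (2.2), $\|g(z'+d)+\mu d\|\le\mu\|d\|/400$. This proves the first two estimates. In the last step,
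$$\|H(z')d\|\le\|g(z')\|+\mu\|d\|\le2\|g(y)\|+\mu\|d\|\le3.1\mu\|d\|.$$
Since $\|H(y)-H(z')\|\le1/2$, the third estimate follows. □

Lemma 2.3 applies to the first call in Step 2 by Lemma 2.2. It applies to the second because
$$\|g(y_1-20v_1)\|\le150+20\cdot600+200<50000/4.$$

To bound the length of the procedure, we show that one direction of large curvature keeps the gradient away from zero.

**Lemma 2.4.** *Suppose that $S\ge\max(1,\|z-x^*\|)$, $f(z)-f^*\ge1$ and $\lambda:=\lambda_{\max}(H(z))\ge1$. Then $\|g(z)\|>(16S^3)^{-2}$.*

**Proof.** Let $v$ be a unit eigenvector for $\lambda$, and let $\tau:=(\lambda+S)^{-1/2}$. Since $g(x^*)=0$, we have $f(x^*\pm\tau v)\le f^*+\frac12+\frac16\le f(z)$.

Let $t:=1/(16S^3)$, $\theta:=t/S$ and $q:=z+\theta(x^*-z)$, so that $\|q-z\|\le t$. Quasi-convexity gives $f(q\pm\theta\tau v)\le f(z)$. Averaging the two Taylor expansions at $q$, we obtain
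$$f(z)-f(q)\ge\tfrac12(\lambda-t)\theta^2\tau^2-\tfrac16\theta^3\tau^3\ge\tfrac14\lambda\theta^2\tau^2\ge\frac{t^2}{8S^3}=2t^3.$$
If $\|g(z)\|\le t^2$, then the expansion at $z$ and Lemma 2.1 (b) give $f(z)-f(q)\le(1+\frac{1}{\sqrt2}+\frac16)t^3<2t^3$, a contradiction. □

**Theorem 2.1.** *Suppose that $\|x_k-x^*\|\le R$. Then iteration $k$ is well-defined. Within $C\log R$ evaluations it either ends or meets a $1$-solution.*

**Proof.** All points of the iteration lie within distance $24$ of $x_k$. If the test in the procedure fails at $z$, then
$$\tfrac{399}{400}\mu\|d\|\le\|g(z+d)\|<\tfrac12\|g(z)\|\le\tfrac12(\lambda_{\max}(H(z))+\mu)\|d\|.$$
Hence $\lambda_{\max}(H(z))\ge1$, and Lemma 2.4 applies with $S=R+24$ unless $z$ is a $1$-solution. Each failure halves the gradient norm, which is initially at most $12500$. □

## 3 Depth of thin level sets

In this section we bound $f(y)-f^*$ when the level set of $y$ is thin along the whole segment $[x^*,y]$.

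**Assumption 2.** *$L=1$, $\|y-x^*\|\le R$, and there is a unit vector $v$ such that*
$$\phi(\theta,t):=f(x^*+\theta(y-x^*)+tv)-f(y)$$
*satisfies $\phi(\theta,\pm1)>0$ for all $\theta\in[0,1]$ and $\phi(1,t)\le1+|t|^3$ for all $t\in\mathbb R$.*

For $\theta\in[0,1]$ and $c\ge0$, we define the curvature, the depth and the half-width by
$$h(\theta):=\tfrac12\phi_{tt}(\theta,0),\qquad\delta(\theta):=1-\min_{|t|\le1}\phi(\theta,t),\qquad\rho(\theta,c):=\tfrac12\,\mathrm{length}\{t\mid\phi(\theta,t)\le c\}.$$
Since $\phi(\theta,0)\le0$, we have $\delta\ge1$. The function $h$ is Lipschitz continuous with modulus $R/2$. By quasi-convexity, $\rho(\cdot,c):[0,1]\to[0,\infty]$ is concave. In particular,

$$\frac{\theta}{\theta'}\,\rho(\theta',c)\le\rho(\theta,c)\le\frac{\theta'}{\theta}\,\rho(\theta',c),\qquad0<\theta<\theta'\le\tfrac12.\tag{3.1}$$

**Lemma 3.1.** *Suppose that Assumption 2 holds. Then, for each $\theta\in[0,1]$ and $c\ge0$, the following hold.*

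(a) *$\delta\le h_++3$.*

(b) *If $\rho(\theta,c)\ge2$, then $h\le c+5$.*

(c) *If $h\ge20$ and $0<c+\delta-1\le3h$, then $\rho(\theta,c)^2=\dfrac{c+\delta-1}{h}\big(1+O(1/h)\big)$.*

**Proof.** The minimum defining $\delta$ is attained at an interior point $t_0$. Therefore,

$$|\phi(\theta,t_0+\tau)+\delta-1-h\tau^2|\le\tau^2(1+|\tau|),\qquad\tau\in\mathbb R.\tag{3.2}$$

For (a), choose $|\tau|\le1$ with $t_0+\tau=\pm1$. In (b), the level interval contains $t_0+2$ or $t_0-2$, so $4h-12\le c+\delta-1\le c+h_++2$. For (c), note that $\phi(\theta,t_0+\tau)+\delta-1$ lies between $(h-3)\tau^2$ and $(h+3)\tau^2$ for $|\tau|\le2$, and that the level set is an interval. □

Where $h$ is large, Lemma 3.1 (c) says that $\sqrt{(c+\delta-1)/h}$ is nearly concave for many levels $c$ at once. Restrictions of this kind go back to Debreu and Koopmans [5]. The next lemma extracts a growth bound by letting $c$ vary with $\theta$.

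**Lemma 3.2.** *Suppose that Assumption 2 holds. Let $\kappa>0$ be sufficiently small and $\theta_j:=\frac14e^{-j\kappa}$. Write $h_j:=h(\theta_j)$ and $\delta_j:=\delta(\theta_j)$. If $0\le i\le l\le\kappa^{-2}$ and $h_j\ge\kappa^{-3}$ for $i\le j\le l$, then*
$$\frac{\delta_l}{\delta_i}\le C\left(\frac{h_l/\theta_l}{h_i/\theta_i}\right)^{\gamma}.$$

**Proof.** First, we compare the values $(h,\delta)$ and $(h',\delta')$ at two neighboring grid points, labeled so that $h\le h'$. Apply (3.1) and Lemma 3.1 (c) with $c=1$ and $c=1+h$. The ratios involved are at most $3$, and so
$$\frac{\delta}{h}=\frac{\delta'}{h'}+O(\kappa),\qquad\frac{\delta+h}{h}=\frac{\delta'+h}{h'}+O(\kappa).$$
Subtraction gives $h/h'=1+O(\kappa)$. The comparison at $c=1$ holds with relative error $O(\kappa)$, so also $\delta/\delta'=1+O(\kappa)$.

Let $p:=(7+\sqrt7)/14\in(\frac23,1)$, so that $p(1-p)=\frac3{14}$. For $i\le j<l$, define
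$$b_j:=\tfrac12\log\frac{\delta_{j+1}}{\delta_j},\qquad a_j:=\tfrac12\log\frac{h_j}{h_{j+1}}+pb_j,\qquad q_j:=\tfrac12a_j^2+\tfrac3{14}b_j^2.$$
Then $a_j,b_j=O(\kappa)$. For $i<j<l$, choose $c\ge1$ such that $c+\delta_j-1=\delta_j/p$. Since
$$\tfrac12\log\big(1+p(e^{2b}-1)\big)=pb+p(1-p)b^2+O(|b|^3),$$
Lemma 3.1 (c) gives
$$\frac{\rho(\theta_{j+1},c)}{\rho(\theta_j,c)}=1+a_j+q_j+O(\kappa^3),\qquad\frac{\rho(\theta_{j-1},c)}{\rho(\theta_j,c)}=1-a_{j-1}+q_{j-1}+O(\kappa^3).$$
By concavity, $\rho(\theta_{j-1},c)+e^\kappa\rho(\theta_{j+1},c)\le(1+e^\kappa)\rho(\theta_j,c)$. Hence
$$a_j-a_{j-1}+\kappa a_j+q_j+q_{j-1}\le C\kappa^3.$$
Summing at most $\kappa^{-2}$ such inequalities, and absorbing the end terms, we get

$$\sum_{j=i}^{l-1}\Big(\kappa a_j+a_j^2+\tfrac37b_j^2\Big)\le C\kappa.\tag{3.3}$$

From $(a_j+\kappa/4)^2\ge0$ and $(b_j-\sqrt7\kappa/4)^2\ge0$, each summand is at least
$$\kappa\Big(\frac{a_j}{2}+\frac{3\sqrt7}{14}b_j-\frac\kappa4\Big)=\frac\kappa4\Big(\log\frac{h_j}{h_{j+1}}+\frac1\gamma\log\frac{\delta_{j+1}}{\delta_j}-\log\frac{\theta_j}{\theta_{j+1}}\Big).$$
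The right-hand sides telescope, and (3.3) gives the assertion. □

We now state the main theorem of this section.

**Theorem 3.1.** *Suppose that Assumption 2 holds with $R\ge3$. Then*
$$f(y)-f^*\le CR^\gamma\log^3R.$$

**Proof.** We may assume that $R$ is large. Let $\kappa:=1/\log R$ and $\Gamma:=\kappa^{-3}$. It suffices to bound $\delta(0)$. By Lemma 3.1 (a), we may assume that $h(0)>2\Gamma$.

Assumption 2 gives $\rho(1,513)\ge8$, and concavity gives $\rho(\frac14,513)\ge2$. Thus $h(\frac14)\le518<\Gamma$ by Lemma 3.1 (b).

Let $l$ be the first index with $\theta_l\le h(0)/R$. Then $\frac12h(0)\le h_l\le\frac32h(0)$, so $h_l>\Gamma$ and $l\ge1$. Consequently $\theta_l\ge h(0)/(eR)$, which implies $l\le\kappa^{-2}$ and $h_l/\theta_l\le CR$.

Let $i$ be the smallest index such that $h_j\ge\Gamma$ for $i\le j\le l$. Then $i\ge1$ and $h_{i-1}<\Gamma$. By (3.2), $\rho(\theta_{i-1},c)\ge6$ for $c=36(\Gamma+7)$. Hence $\rho(\theta_i,c)\ge2$ by (3.1), and Lemma 3.1 (a), (b) give $\delta_i\le C\Gamma$.

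Lemma 3.2 now yields $\delta_l\le C\Gamma R^\gamma$. Finally, $\rho(\theta_l,1)\ge\frac34\rho(0,1)$ by concavity, so Lemma 3.1 (c) gives $\delta(0)\le C\delta_l$. □

## 4 Global complexity bound

We first show that the two gradients in Step 2 either give a good direction or enclose a thin level set.

**Lemma 4.1.** *Suppose that $\|x_k-x^*\|\le R$, that Step 2 is completed, and that $p_k^T(x_k-x^*)<1$. Then*
$$\min(f(y_1),f(y_2))-f^*\le CR^\gamma\log^3R.$$

**Proof.** Let $u_i:=\hat g(y_i)$ and $m_i:=u_i^T(y_i-x^*)\ge0$. By Lemma 2.3, $\|x_k-y_1\|\le3$ and $\|x_k-y_2-20v_1\|\le4$. Therefore,
$$2>2p_k^T(x_k-x^*)\ge m_1+m_2-7+20u_2^Tv_1.$$
It follows that $u_2^Tv_1<\frac12$ and $m_1,m_2<29$. Since $\|u_i-v_i\|\le0.01$, we obtain $u_1^T(v_1-v_2)\ge0.47$ and $u_2^T(v_1-v_2)\le-0.47$. Thus the unit vector $v:=(v_1-v_2)/\|v_1-v_2\|$ satisfies $u_1^Tv\ge\frac15$ and $u_2^Tv\le-\frac15$.

Let $y$ be whichever of $y_1,y_2$ has the smaller function value. Since $\|y_1-y_2\|\le21$, every $q\in[x^*,y]$ satisfies $u_i^T(q-y_i)\ge-29$. Hence Lemma 2.1 (a) gives $f(q\pm mv)>f(y)$ for every $m>145$.

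Lemma 2.3 also gives $\|g(y)\|\le C$ and $\|H(y)v\|\le C$. Thus, for a sufficiently large absolute constant $m$, we have $f(y+tv)\le f(y)+m^3+|t|^3$ for all $t$. The function $f(m\,\cdot)/m^3$ therefore satisfies Assumption 2 at $y/m$, and Theorem 3.1 applies. □

We return to the unscaled problem.

**Theorem 4.1.** *Suppose that Assumption 1 holds. Within $CR^2\log R$ evaluations, the proposed algorithm meets a stationary point or a point $y$ with*
$$f(y)-f^*\le CLD^3R^{\gamma-3}\log^3R.$$
*Consequently, for $0<\epsilon\le LD^3$ and a suitable $R$,*
$$J_f=\tilde O\Big((LD^3/\epsilon)^{\frac{6}{10-\sqrt7}}\Big).$$

**Proof.** Consider the scaled problem. Until the algorithm meets a stationary point or a point with $f(y)-f^*\le CR^\gamma\log^3R$, Lemmas 2.2 and 4.1 give inductively
$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-2p_k^T(x_k-x^*)+\|p_k\|^2\le\|x_k-x^*\|^2-1.$$
By (2.1), this can happen at most $R^2$ times. Each iteration costs $C\log R$ evaluations by Theorem 2.1. Undoing the scaling multiplies function values by $LD^3/R^3$. □

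**Theorem 4.2.** *Suppose that Assumption 1 holds and $0<\epsilon\le LD^2$. Run the proposed algorithm with a suitable $R$ for $CR^2\log R$ evaluations, and then apply cubic regularization from the best point found. Then*
$$J_g=\tilde O\Big((LD^2/\epsilon)^{\frac{9}{16-\sqrt7}}\Big).$$

**Proof.** From a point $y$, cubic regularization reaches $\|\nabla f\|\le\epsilon$ in $O(1+\sqrt L(f(y)-f^*)\epsilon^{-3/2})$ evaluations [15]. Take $R=3(LD^2/\epsilon)^{3/(10-2\gamma)}$. By Theorem 4.1, both phases cost $\tilde O(R^2)$ evaluations. □

## 5 Lower complexity bound

A *deterministic method* chooses each evaluation point as an arbitrary function of the values, gradients and Hessians received so far. Its output counts as an evaluation point. This section proves the following theorem.

**Theorem 5.1.** *Let $0<\varrho<8/(13-\sqrt7)$, and let $LD^3/\epsilon$ be sufficiently large. Then there is a dimension $n$ such that, for every deterministic method, some $f:\mathbb R^n\to\mathbb R$ satisfying Assumption 1 has*
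$$J_f>(LD^3/\epsilon)^{\varrho}.$$

The function has a deep and narrow well, modeled on the equality case of Lemma 3.2. The method must cross a nearly flat region to reach the well. The main difficulty is that the higher level sets of the well extend back to the initial point, where their Hessians could reveal its location. We cover them by a convex function whose Hessian reveals little.

Fix $\nu\in(0,1)$. Let $Q$ be a large power of $2$, and set $K:=Q^6=2^J$ and $N:=Q^8$. In this section, constants depend only on $\nu$, and $\tilde O$ hides powers of $\log Q$. Bounds on third derivatives are understood almost everywhere.

### 5.1 Two convex functions

We take mutually orthogonal coordinates $z,t_0,\dots,t_K$ and subspaces $U_1,\dots,U_K$, each of dimension $2Q^2$. Let $x^{(q)}$ be the projection of $x$ onto $U_q$. Let $e_1,\dots,e_N$ be orthonormal vectors whose $q$-th block of $Q^2$ consecutive members lies in $U_q$. Let $\bar e_q$ be the sum of this block divided by $Q$, which is a unit vector. We denote by $\bar x$ the point with $t_j=Q$ and $x^{(q)}=Q\bar e_q$ for all $j,q$, and with no other components. Then $\|\bar x\|\le2Q^4$.

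For $a,b\ge0$, let $M(a,b):=\mathbb E\max(a,Vb)$, where $V$ has mean $1$ and a smooth density supported in $[\frac12,2]$. The function $M$ is convex, nondecreasing, positively homogeneous and smooth off the origin. It lies between $\max(a,b)$ and $2\max(a,b)$, and it equals $\max(a,b)$ if one argument is at least twice the other.

Let $I=[p,q]$ range over the $2K-1$ dyadic subintervals of $[0,K]$ with integer end points, and put $y_I:=t_p-t_q$. If $q=p+1$, put $E_I:=\|x^{(q)}-t_q\bar e_q\|$ and $\bar E_I:=\|x^{(q)}\|$. Otherwise, put $E_I=\bar E_I=0$. Define
$$A_I:=\sqrt{E_I^2+y_I^2}-2y_I,\qquad B_I:=3\Big(\sqrt{\bar E_I^2+t_p^2}-2t_p\Big),\qquad T_I:=M\big((A_I)_+,(B_I)_+\big),$$
$$w:=\Big(|t_0-Q|^3+(t_K)_-^3+\sum_IT_I^3\Big)^{1/3},\qquad a_0:=\Big((t_0-Q)^2+\sum_I(y_I^2+E_I^2)\Big)^{1/2}.$$
Both $w$ and $a_0$ are convex and vanish at $\bar x$. The function $a_0^2$ is quadratic, with Hessian of norm $O(J)$.

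**Lemma 5.1.** *For large $Q$, the following hold.*

(a) *$w^3$ is $C^2$ with a Lipschitz Hessian, and $\|\nabla^jw^3\|=\tilde O(w^{3-j})$ for $j=1,2,3$.*

(b) *$e_l^Tx\ge1-2a_0$ for all $l$.*

(c) *If $a_0\le Q/(10\sqrt{J+2})$, then $w\le3a_0$.*

(d) *$a_0=\tilde O(Q(1+w))$.*

**Proof.** (a) Each of $A_I,B_I$ is at most a constant times the square root in its definition. Also, $T_I$ depends locally on one of them only where that one is comparable to $T_I$. Hence the $j$-th derivative of $T_I^3$ with respect to its linear arguments is $O(T_I^{3-j})$. In particular, the gradient and the Hessian of $T_I^3$ vanish where $T_I=0$. Each coordinate enters $O(J)$ terms, so (a) follows from Hölder's inequality.

(b) Splitting $[0,j]$ into dyadic intervals gives $|t_j-Q|\le\sqrt{J+2}\,a_0$. If $e_l\in U_q$, then $e_l^Tx\ge t_q/Q-a_0\ge1-2a_0$.

(c) In this case $|t_j-Q|\le0.1Q$ and $\bar E_I\le1.2Q$, so $B_I<0$. Hence $T_I\le3\sqrt{E_I^2+y_I^2}$, which gives (c).

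(d) We have $-y_I\le T_I$ and $E_I\le T_I+2|y_I|$. Take $i$ dyadic intervals of the same length. Their complement splits into at most $iJ$ dyadic intervals. Therefore the sum of their $y_I$ is at most
$$t_0-t_K+(iJ)^{2/3}w\le Q+2w+(iJ)^{2/3}w.$$
Thus the $i$-th largest $y_I$ of a given length is at most $(Q+2w)/i+Jwi^{-1/3}$. Summing squares gives $\sum_I(y_I)_+^2=\tilde O(Q^2+K^{1/3}w^2)$. Also, $\sum_IT_I^2\le(2K)^{1/3}w^2$. Since $K^{1/3}=Q^2$, (d) follows. □

The second function is a smoothed version of the hard function of Nemirovski and Yudin [13]; compare [1]. Let $V_1,\dots,V_N$ be independent random variables with a smooth density supported in $[-\frac1{10N},\frac1{10N}]$. Define
$$u(x):=\mathbb E\Big(\max_l\Big(\frac12-\frac l{4N}-e_l^Tx+V_l\Big)\Big)_+.$$
This function is convex and smooth, and its derivatives of each positive order are bounded. By Lemma 5.1 (b), $u=0$ if $a_0\le\frac14$. Comparing the terms in the maximum, we see that

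$$e_i^Tx=0\ \ \forall i\ge l\quad\Longrightarrow\quad u(x)>0,\ \text{and near $x$, $u$ does not depend on } e_{l+1},\dots,e_N.\tag{5.1}$$

### 5.2 The quasi-convex function

Let $\alpha:=(3+\sqrt7)/4$ and $\beta:=\sqrt7/2$, so that $\gamma=\beta/(1+\alpha)$. The well is based on the next lemma.

**Lemma 5.2.** *For $c\in\mathbb R$ and $\kappa>0$, the function $\sqrt{cs^\alpha+\kappa s^{\alpha-\beta}}$ is concave on the interval of $s>0$ where it is defined.*

**Proof.** The exponents $(3\pm\sqrt7)/4$ have sum $\frac32$ and product $\frac18$. Hence the radicand $X$ satisfies $s^2X''=\frac12sX'-\frac18X$. Therefore $s^2(2XX''-X'^2)=-(sX'-\frac12X)^2\le0$. □

We set
$$\lambda:=Q^3,\qquad s:=Q^{1+\nu}+z/\lambda,\qquad s_*:=\lambda^{-1/(1+\alpha)},\qquad\ell:=\lambda s_*=s_*^{-\alpha}\le Q^{1.8}.$$
Fix $b\in(\alpha/2,1)$ with $b(1+\nu)>1$. Choose a smooth function $\sigma(s)>0$ that equals $s^{\alpha/2}$ on $(0,4]$ and a multiple of $s^b$ for large $s$. We let $s\sigma'/\sigma$ increase from $\alpha/2$ to $b$ so slowly that $-s^2\sigma''/\sigma$ has a positive lower bound. Let $h:=\sigma^{-2}$. Choose also a smooth function $\delta(s)\ge0$ that equals $s^{-\beta}$ on $(0,4]$ and vanishes for $s\ge5$.

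On the half-space $s>0$, define
$$a:=\Big(50^2a_0^2+\frac{w^4}{(\ell+w)^2}+\ell^2\Big(1-\frac s{s_*}\Big)_+^4\Big)^{1/2},\qquad\xi:=ha^2-\kappa\delta,\qquad Z:=M(\xi_+^k,w^{2k})^{1/k}.$$
Here $k$ is a large integer and $\kappa>0$ is a small constant, chosen in this order. In particular, we require $\kappa\delta\le h/2$. The function $a$ is convex, being the Euclidean norm of nonnegative convex functions. By Lemma 5.1,

$$a\le7\quad\Longrightarrow\quad w\le\tfrac12\ \text{ and }\ u=0.\tag{5.2}$$

**Lemma 5.3.** *For large $k$ and small $\kappa$, $Z^k$ is locally convex where $a>1$.*

**Proof.** It suffices to show that $\xi^k$ is locally convex in $(a,s)$, since it increases with $a$. Let $\Phi:=\log(a/\sigma)$ and $e:=s\sigma'/\sigma$. In the direction $(a(e\tau+\psi),s\tau)$, the first derivative of $\Phi$ is $\psi$, and the second is
$$(-s^2\sigma''/\sigma)\tau^2-2e\tau\psi-\psi^2.$$
Thus, for large $k$, the form $\nabla^2\Phi+2k\nabla\Phi\nabla\Phi^T$ is uniformly positive definite in $(\tau,\psi)$. For $a>1$, replacing $\Phi$ by $\frac12\log\xi=\Phi+\frac12\log(1-\kappa\delta\sigma^2/a^2)$ changes its coefficients by $O(k\kappa)$. The lemma follows. □

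Next, we open a nearly flat region at the level $\xi=1$. We fix three smooth functions on $\mathbb R$.

- A bijection $\pi$ with $\pi'>0$ and $\pi(\xi)=\xi^k-1$ for $\xi\ge\frac12$;
- A function $\chi$ with compact support in $(-\frac12,\frac12)$ and $\chi(\tau)=\tau$ near $0$;
- A function $\omega_1$ with values in $[0,1]$, equal to $1$ for $s\le1$ and to $0$ for $s\ge2$.

Let $\omega:=(\kappa\omega_1)^8$ and $\Psi(\tau,s):=\tau^5+\omega(s)\chi(\tau)$. For small $\kappa$, we have $\Psi_\tau\ge(\tau^4+\omega)/C$. Thus $\vartheta(\xi):=\Psi(\pi(\xi),1)$ is a diffeomorphism of $\mathbb R$.

Put $\hat\xi:=\xi+18h\,(s-2)_+^4$. Since $s^{-2}\le h\le1$ for $s\ge1$, we have $\hat\xi>1$ for $s\ge3$. For a small $\eta>0$, define
$$G:=\pi(Z)_+^5-\pi(\hat\xi)_-^5+\omega(s)\chi(\pi(\xi))+\eta u,\qquad F:=\vartheta^{-1}(G),\qquad f:=\ell^3\big(1-e^{-F/\ell^3}\big).$$
For $s\le0$, we set $f:=\ell^3$.

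Let $G_0(a,s)$ be the function obtained from $G$ by replacing $Z$ with $\xi$ and deleting $\eta u$. It is nondecreasing in $a$. By (5.2),

$$G\ge G_0,\qquad\text{and}\qquad G=G_0\ \text{ if }a\le7.\tag{5.3}$$

If $a>6$ and $s\le3$, then $\xi>2$. Hence

$$G=(Z^k-1)_+^5+\eta u\quad\text{if }a>6.\tag{5.4}$$

**Lemma 5.4.** *The function $f$ is quasi-convex. It has a minimizer $x^*$ with $\|x^*\|\le3Q^{4+\nu}$, and $f^*\le-\kappa Q^{3\gamma}$.*

**Proof.** First, we show that $G_0$ is quasi-convex in $x$. For $c\in\mathbb R$, define $\Xi(s)$ by $\Psi(\pi(\Xi(s)),s)=c$, and let $\rho:=\sigma\sqrt{\Xi+\kappa\delta}$. If $c\ge0$, then $\Xi\ge1$ and $\{G_0\le c\}=\{a\le\rho(s)\}$. If $c<0$, then
$$\{G_0\le c\}=\Big\{s\le3,\ \sqrt{a^2+18(s-2)_+^4}\le\rho(s)\Big\}.$$
Thus it suffices to prove that $\rho$ is concave on the relevant interval.

Suppose that $\Xi$ is not constant. Then $c\ne0$, and $\tau(s):=\pi(\Xi(s))$ is smooth and lies in $(-\frac12,\frac12)$ for all $s$. In particular, $\Xi>\frac12$. Let $m:=|\tau|+\omega^{1/4}$. From $|\omega'|\le C\kappa\omega^{7/8}$ and $|\omega''|\le C\kappa\omega^{3/4}$, we have
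$$\Psi_\tau\ge m^4/C,\quad|\Psi_s|\le C\kappa m^{9/2},\quad|\Psi_{ss}|\le C\kappa m^4,\quad|\Psi_{s\tau}|\le C\kappa m^{7/2},\quad|\Psi_{\tau\tau}|\le Cm^3,$$
where $C$ does not depend on $\kappa$. Implicit differentiation gives $|\tau'|\le C\kappa m^{1/2}$ and $|\tau''|\le C\kappa$.

Consequently, whenever $\Xi\ge\frac12$, the first two derivatives of $\log(\Xi+\kappa\delta)$ are $O(\kappa)$ on $[1,5]$ and vanish for $s\ge5$. Since $\sigma''<0$, the function $\rho$ is concave on $[1,\infty)$ for small $\kappa$. On $(0,1]$, $\Xi$ is constant and Lemma 5.2 applies. As $\rho$ is smooth, it is concave on $(0,\infty)$. In the remaining case, $\Xi$ is constant and $c<0$, and Lemma 5.2 applies directly.

Now suppose that the maximum of $G$ on a segment in $\{s>0\}$ exceeds both end values. Consider the last maximizer on the segment. It cannot satisfy $a\le7$, by (5.3) and the quasi-convexity of $G_0$. If $a>6$ there, then $G$ is locally convex by (5.4) and Lemma 5.3. So $G$ is constant on the segment near this point, which contradicts its choice. Thus $G$ is quasi-convex, and so is $f$.

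For fixed $s$, the function $a$ is minimized on the line through $\bar x$ in the $z$-direction. Negative values of $G_0$ occur only for $a\le6$ and $s_*/2\le s\le3$. At $s=s_*$ on this line, $a=0$ and
$$f\le F=\xi=-\kappa s_*^{-\beta}=-\kappa Q^{3\gamma}.$$
By (5.3), the minimum of $f$ is attained on this line with $0<s\le3$. Such a point has norm at most $\|\bar x\|+\lambda Q^{1+\nu}$. □

**Lemma 5.5.** *If $\eta$ is sufficiently small, depending only on $Q$ and $\nu$, then $\nabla^2f$ is Lipschitz continuous on $\mathbb R^n$ with modulus $\tilde O(1)$.*

**Proof.** First, let $\eta=0$ and $Y:=1+F_+/\ell^3$. By (5.3) and (5.4), $F=Z$ whenever $Z\ge\frac32$. Hence $\xi\le F_++2$. For $s\le s_*/2$ we have $a\ge\ell/4$, and so $Y\ge(s_*/s)^\alpha/C$. It follows that, for all $s>0$,

$$F\ge-C\ell,\qquad h\le C\ell Y,\qquad\frac1{\lambda s}\le\frac{CY}\ell,\qquad ha^2\le C\ell^3Y.\tag{5.5}$$

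We claim that

$$\|\nabla^jF\|=\tilde O(\ell^{3-j}Y^C),\qquad j=1,2,3.\tag{5.6}$$

By Lemma 5.1 (a), the first three derivatives of $a^2$ are $\tilde O(a)$, $\tilde O(1)$ and $\tilde O(1/\ell)$. Put $\theta:=\lambda s$. The $j$-th derivatives of $h$ and $\delta$ with respect to $z$ are $O(h/\theta^j)$. Therefore,

$$\begin{aligned}\|\nabla\xi\|&=\tilde O\big(ha+h(1+a^2)/\theta\big),\\ \|\nabla^2\xi\|&=\tilde O\big(h+ha/\theta+h(1+a^2)/\theta^2\big),\\ \|\nabla^3\xi\|&=\tilde O\big(h/\ell+h/\theta+ha/\theta^2+h(1+a^2)/\theta^3\big).\end{aligned}\tag{5.7}$$

By (5.5), the function $\xi$ satisfies the bounds in (5.6). We consider two cases.

Case (i): $h>20(1+a)$. Then $s<1$, and we show that $F=\xi$. For $a\le7$, this follows from (5.3). Let $a>7$. If Lemma 5.1 (c) applies, then $w\le a$. Otherwise, $a^2\ge25Q^2/(J+2)\ge\ell$, and $w^2\le a(\ell+w)$ gives $w\le a+\sqrt{a\ell}\le2a^{3/2}$. In both cases $\xi\ge ha^2/2>10a^3>2w^2$, and hence $F=Z=\xi$.

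Case (ii): $h\le20(1+a)$. Let $X:=1+ha^2$, which is now comparable to $1+|\xi|$. We have $h\le CX^{1/3}$ and $ha\le CX^{2/3}$. By (5.5), $1/\theta\le CY^2X^{-1/3}$. Thus (5.7) gives
$$\|\nabla^j\xi\|=\tilde O\big((1+|\xi|)^{1-j/3}Y^C\big).$$
By Lemma 5.1 (a), $\|\nabla^jw^2\|=\tilde O((w^2)^{1-j/3})$ where $w\ge\frac14$.

Where $Z\le2$, $F$ is a fixed $C^3$ function of $(\xi,w^2,s)$ with bounded derivatives, and it does not depend on $w^2$ when $w<\frac12$. Where $Z>\frac32$, we have $F=Z$. This equals $\xi$ or $w^2$ unless the two are comparable, in which case it is a smooth homogeneous function of them of degree one. In all cases, the chain rule gives $\|\nabla^jF\|=\tilde O((1+|F|)^{1-j/3}Y^C)$. This proves (5.6).

From (5.5) and (5.6), we obtain $\|\nabla^jf\|=\tilde O(\ell^{3-j}Y^Ce^{-Y})$. In particular, $\|\nabla^3f\|=\tilde O(1)$. Moreover, $Y\to\infty$ uniformly as $s\downarrow0$. Hence the extension to $s\le0$ is $C^2$ with the same Lipschitz modulus.

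Finally, let $\eta>0$. Where $u>0$, (5.2) and (5.4) give $f=\varphi(G_1+\eta u)$, with $G_1=(Z^k-1)_+^5\ge0$. The derivatives of $\varphi$ decay faster than any power on $[0,\infty)$. For fixed $Q$, the function $u$ and the first three derivatives of $G_1$ are bounded by polynomials in $G_1$, by Lemma 5.1 (d) and (5.6). Hence the term $\eta u$ changes $\nabla^3f$ by at most $C_Q\eta$, where $C_Q$ depends only on $Q$ and $\nu$. □

### 5.3 Proof of the lower bound

**Proof of Theorem 5.1.** We may assume that $x_0=0$. Near the hyperplane $z=0$, Lemma 5.1 (d) gives $a=\tilde O(Q(1+w))$, while $\sigma\ge Q^{b(1+\nu)}/C$. Thus $\xi\le(1+w)^2/100$ for large $Q$. It follows that $Z=w^2$ if $w\ge\frac12$, and $Z<1$ otherwise. Hence, near this hyperplane,

$$G=(w^{2k}-1)_+^5+\eta u.\tag{5.8}$$

We use a resisting oracle [13] in dimension $n=3N+K+2$. Suppose that the method submits its $l$-th point $x$, where $l\le N$ belongs to block $j$. If $l$ is the first index of the block, we choose the direction of $t_{j-1}$ and the subspace $U_j$. We take them orthogonal to each other, to all earlier choices, and to the first $l$ points.

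For every $l$, we then choose $e_l\in U_j$ orthogonal to $e_1,\dots,e_{l-1}$ and to the first $l$ points. This imposes fewer than $2Q^2$ conditions in $U_j$, so it is possible. After $N$ points, we choose the directions of $t_K$ and $z$ orthogonal to each other, to all choices and to all points.

With these choices, the $l$-th point satisfies
$$z=0,\qquad t_q=0\ \ (q\ge j),\qquad x^{(q)}=0\ \ (q>j),\qquad e_i^Tx=0\ \ (i\ge l).$$
We check that the value, the gradient and the Hessian of (5.8) at $x$ depend only on choices already made. For $u$, this is (5.1). The term $(t_K)_-^3$ vanishes at $x$ together with its gradient and Hessian. Consider $I=[p,q]$. If $q<j$, then all ingredients of $T_I$ have been chosen. If $q\ge j$, then $B_I=3A_I$ at $x$, and there are two possibilities.

- If $A_I\le0$, then $T_I^3$ vanishes at $x$ together with its gradient and Hessian.
- If $A_I>0$, then $p<j$, and $T_I=B_I$ near $x$. This function involves only $t_p$ and possibly the subspace $U_j$.

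Thus all $N$ answers are consistent with the final function $f$.

At each of these points, $G>0$ by (5.1), and so $f>0$. The right-hand side of (5.8) is convex on $\mathbb R^n$ and vanishes at $\bar x$, so its gradient is nonzero at these points. By Lemma 5.4, none of the first $N=Q^8$ points is a $\kappa Q^{3\gamma}$-solution.

Let $L_Q=\tilde O(1)$ be the modulus in Lemma 5.5, and let $D_Q:=3Q^{4+\nu}$. Apply the argument to
$$x\mapsto\frac{LD^3}{L_QD_Q^3}\,f\Big(\frac{D_Q}{D}x\Big),$$
which satisfies Assumption 1 with the given $L$ and $D$. We obtain $J_f>Q^8$ provided that
$$\frac{LD^3}{\epsilon}\ge\frac{L_QD_Q^3}{\kappa Q^{3\gamma}}=\tilde O(Q^{12-3\gamma+3\nu}).$$
Choose $\nu$ such that $\varrho<8/(12-3\gamma+3\nu)$, and take the largest admissible power $Q$ of $2$. □

**Remark 5.1.** *The proof of Lemma 5.5 also gives $\|\nabla f\|=\tilde O(\ell^2)$ and $\|\nabla^2f\|=\tilde O(\ell)$. Thus Theorem 5.1 remains true if we also require $\|\nabla f\|\le LD^2$ and $\|\nabla^2f\|\le LD$. The hard function has non-optimal stationary points, but the method does not meet any of them.*

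## 6 Concluding remarks

We have shown that, under Assumption 1, the optimal exponent of $J_f$ for deterministic second-order methods lies between $8/(13-\sqrt7)$ and $6/(10-\sqrt7)$. The upper bound is obtained by a regularized Newton method without line search. Hence the Hessian improves the bound $O(\epsilon^{-1})$ of the normalized gradient method, while even the convex bound $O(\epsilon^{-2/3})$ of [17] is out of reach of every deterministic method.

The exact exponent remains open. The lower bound loses a factor in the length of the well, which is $Q^3$ although the initial distance is about $Q^4$. We also have not proved the lower bound for randomized methods or for the subclass of pseudo-convex functions.

## References

[1] N. Agarwal and E. Hazan, *Lower bounds for higher-order convex optimization*, Proceedings of the Conference on Learning Theory, 2018.

[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming, 178 (2019), pp. 327–360.

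[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[4] J. P. Crouzeix, *On second order conditions for quasiconvexity*, Mathematical Programming, 18 (1980), pp. 349–352.

[5] G. Debreu and T. C. Koopmans, *Additively decomposed quasiconvex functions*, Mathematical Programming, 24 (1982), pp. 1–38.

[6] N. Doikov, *Primal acceleration of Newton's method*, arXiv:2608.21359, 2026.

[7] N. Doikov and Yu. Nesterov, *Gradient regularization of Newton method with Bregman distances*, Mathematical Programming, 204 (2024), pp. 1–25.

[8] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, *Beyond convexity: Stochastic quasi-convex optimization*, Advances in Neural Information Processing Systems, 28 (2015).

[9] K. C. Kiwiel, *Convergence and efficiency of subgradient methods for quasiconvex minimization*, Mathematical Programming, 90 (2001), pp. 1–25.

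[10] T. Lin and M. I. Jordan, *Perseus: A simple and optimal high-order method for variational inequalities*, Mathematical Programming, 209 (2025), pp. 609–650.

[11] K. Mishchenko, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM Journal on Optimization, 33 (2023), pp. 1440–1462.

[12] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM Journal on Optimization, 23 (2013), pp. 1092–1125.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] Yu. Nesterov, *Minimization methods for nonsmooth convex and quasiconvex functions*, Matekon, 29 (1984), pp. 519–531.

[15] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Mathematical Programming, 108 (2006), pp. 177–205.

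[16] M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, M. Fukushima and L. Qi, eds., Kluwer, 1998, pp. 355–369.

[17] K. Ueda and N. Yamashita, *A regularized Newton method without line search for unconstrained optimization*, Technical Report 2009-007, Department of Applied Mathematics and Physics, Kyoto University, 2009.
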